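\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dis}{DIS}

\title{Active Learning Using Error Envelopes,\\ with Optimal Query Complexity for Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many labels must a pool based active learner see in order to return a hypothesis whose error is at most $1+\eps$ times the best in its class? Ailon, Begleiter and Ezra studied this question for learning to rank from pairwise preferences and for clustering with side information. Their bounds grow as $\eps^{-3}$, and they conjectured that $\eps^{-2}$ suffices.

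We determine the answer for ranking up to a constant factor. For $n$ alternatives, arbitrary preferences and failure probability $\delta\ge 2^{-\sqrt n}$, it is
\[
\Theta\Big(\min\Big\{n^2,\ \frac n{\eps^2}+n\log n\,\log\frac1{\eps\delta}\Big\}\Big).
\]
For clustering into $k$ parts with constant failure probability, we show that $O(n(\eps^{-2}+k\eps^{-1})\log k)$ queries suffice. This is optimal up to the factor $\log k$ whenever it beats reading the whole pool. For general classes of VC dimension $d$ and disagreement coefficient $\theta$, we give a proper learner with leading term $\eps^{-2}d\log\theta$, and we show that proper learners cannot avoid the logarithm.

The common tool is a sampling weight, which we call an envelope. It is learned at low accuracy, its mass is comparable to the optimal error, and all of the high accuracy sampling is done from it.
\end{abstract}

\section{Introduction}

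An active learner decides which labels to pay for. We consider a finite pool with arbitrary labels, and ask for a member of a given class whose error is at most $(1+\eps)\nu$, where $\nu$ is the least error in the class. The learner is not told $\nu$, which may be tiny or zero.

Most general guarantees are phrased in terms of the VC dimension $d$ and the disagreement coefficient $\theta$ of \citet{H07}. Their leading term is $\eps^{-2}\theta d\log\theta$ \citep[see][]{H14}. \citet{SM26} treat unknown $\nu$, with leading term $\eps^{-2}\theta^2d\log(\theta/\eps)$. \citet{H25} removed $\theta$ from the leading term altogether. At constant confidence his bound reads $O(d/\eps^2)+\widetilde O(d\min\{\mathfrak s,1/(\eps\nu)\})$, where $\mathfrak s\ge\theta$ is the star number. His learner is improper, that is, its output need not lie in the class.

For rankings and clusterings of $n$ items, all these bounds reach the size of the pool when $\nu$ is small. \citet{ABE} overcame this with smooth relative regret approximations (SRRA). An SRRA estimates the difference in loss between every hypothesis and a pivot, and the pivot is repeatedly replaced by the minimizer of the estimate. For failure probability $n^{-2}$, their stated bounds are $O(\eps^{-3}n\log^4n)$ queries for ranking and $O(n\max\{\eps^{-2}k^3,\eps^{-3}k^2\}\log^2n)$ for $k$-clustering. They conjectured that $\eps^{-3}$ can be lowered to $\eps^{-2}$. \citet{AK12} achieved polynomial running time with $O(\eps^{-6}n\log n+\eps^{-4}n\log^4n)$ and $O(\eps^{-14}k^{36}n\log n)$ queries, respectively. We know of no later improvement for either problem.

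The SRRA constructions sample at full accuracy wherever some hypothesis might differ from the pivot. We keep the pivot, but first spend a few queries on finding where it errs, and sample at full accuracy only there. The closest precedent is \citet{H25}, who isolates a region of measure $O(\nu)$ that carries most of the variance. Here the output has to be proper, and for ranking and clustering the search has to cover all scales at once.

Our main result, Theorem~\ref{thm:rank}, gives the query complexity of ranking up to a constant factor in $n$, $\eps$ and $\delta$ together. For constant $\eps$ and $\delta$ it is $\Theta(n\log n)$, the cost of noiseless sorting. Theorems~\ref{thm:clust} and~\ref{thm:clustlb} settle clustering at constant confidence up to a factor of $\log k$. In particular, the conjectured dependence on $\eps$ holds for both problems. Our results concern queries only, and we make no claim about running time.

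Section~\ref{sec:def} fixes notation and develops the method. Section~\ref{sec:dis} applies it to classes of bounded disagreement coefficient. Ranking is treated in Section~\ref{sec:rank}, clustering in Section~\ref{sec:clust}, and restricted sets of rankings in Section~\ref{sec:add}. Section~\ref{sec:future} lists what remains open.

\section{Definitions and Notation}\label{sec:def}

The pool $\X$ has $N$ points, the unknown labeling is $Y:\X\to\{0,1\}$, and $\C$ is a known class of binary functions on $\X$. We identify binary functions with subsets of $\X$. We work with counts: $\dist(h,h')$ is the number of points at which $h$ and $h'$ differ, and $\cost(h)=\dist(h,Y)$. Fix a minimizer $h^*$ of the cost in $\C$, and let $\OPT=\cost(h^*)=\nu N$.

Throughout, $0<\eps\le1/2$ and $0<\delta\le1/3$. Call $h\in\C$ \emph{admissible} if $\cost(h)\le(1+\eps)\OPT$. The \emph{query complexity} $Q_\C(\eps,\delta)$ is the least $Q$ for which some randomized algorithm makes at most $Q$ queries and, for every $Y$, returns an admissible hypothesis with probability at least $1-\delta$. We prove upper bounds with $O(\eps)$ and $O(\delta)$ in place of $\eps$ and $\delta$, and then rescale. When a lower bound uses a random $Y$, we may take the algorithm to be deterministic.

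\subsection{The Disagreement Coefficient and Standard Tools}

Let $\mathcal B(h,r)=\{h'\in\C:\dist(h,h')\le r\}$, and let $\dis(\mathcal B)$ be the set of points at which two members of $\mathcal B$ differ. The uniform disagreement coefficient is $\sup_{h\in\C,\,r>0}|\dis(\mathcal B(h,r))|/r$. We use three known facts, in which $d\ge1$ and $C$ is an absolute constant.

\begin{itemize}
\item[(F1)] \citep{LLS} Take a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, and $0<\alpha,\rho\le1/2$. Draw at least $C\alpha^{-2}\rho^{-1}(d\log(1/\rho)+\log(1/\delta))$ i.i.d.\ points. With probability at least $1-\delta$, the mean $\mu$ and sample mean $\hat\mu$ of every function in the class satisfy $|\mu-\hat\mu|\le\alpha(\mu+\hat\mu+\rho)$.
\item[(F2)] \citep{Hau95} A class of VC dimension at most $d$ on $m$ points, with pairwise distances at least $\beta m$ for some $0<\beta\le1$, has at most $e(d+1)(2e/\beta)^d$ members.
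\item[(F3)] If $\C$ has VC dimension at most $d$, and the $\xi_x\in[-2,2]$ are independent and centered, then $\EE\sup_{h\in\C}|\sum_xh(x)\xi_x|\le C\sqrt{dN}$. This is Dudley's inequality combined with (F2); see \citet[Chapter 8]{Ver}.
\end{itemize}

\subsection{Error Envelopes}

Fix a binary function $h_0$, the \emph{pivot}. Let $E$ be the unknown set of points where it errs, and let $K=|E|$. Let $\Delta(h)$ be the known set where $h$ differs from $h_0$, and put $G(S)=|S\cap E|$. Then
\begin{equation}\label{eq:cost}
\cost(h)=K+|\Delta(h)|-2G(\Delta(h)),\qquad |\Delta(h^*)|\le K+\OPT .
\end{equation}

\begin{definition}
For $p:\X\to[0,\infty)$ and $S\subseteq\X$, let
\[
\|p\|=\sum_xp(x),\qquad \Lambda_p(S)=\sum_{x\in S\cap E}\frac1{p(x)+\eps}.
\]
We call $p$ a \emph{$B$-envelope} of $h$, at precision $\eps$, if $\|p\|\le B$ and $\Lambda_p(\Delta(h))\le B$.
\end{definition}

Note that $\Lambda_p(S)$ is increasing and subadditive in $S$, and decreasing and convex in $p$. Given $p$ with $P=\|p\|>0$, query $m$ independent points $x_i$ drawn from $p/P$, and set
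\begin{equation}\label{eq:est}
\hat G(S)=\frac Pm\sum_{i=1}^m\frac{\one[x_i\in S\cap E]}{p(x_i)+\eps},\qquad f(h)=|\Delta(h)|-2\hat G(\Delta(h)).
\end{equation}
If $P=0$, set $\hat G=0$. The extra $\eps$ in the denominator is the implicit exploration device of \citet{KNVM}, and the one-sided bound (\ref{eq:up}) below follows \citet{Neu}. It ensures that no hypothesis looks much better than it is. As a result, $p$ has to suit only one good hypothesis.

\begin{theorem}\label{thm:env}
Let $p$ be a $B$-envelope of $g\in\C$, let $m\ge\eps^{-2}\ln(2|\C|/\delta)$, and let $\hat h$ minimize $f$ over $\C$. With probability at least $1-\delta$, $\cost(\hat h)\le\cost(g)+8\eps B$.
\end{theorem}

\begin{proof}
We claim that for a fixed $S$, each of the inequalities
\begin{align}
\hat G(S)&\le G(S)+\eps P,\label{eq:up}\\
\hat G(S)&\ge G(S)-2\eps\Lambda_p(S)-\eps P\label{eq:low}
\end{align}
fails with probability at most $e^{-\eps^2m}$. Both are trivial if $P=0$. Otherwise let $\lambda=\eps m/P$, so that $\lambda\hat G(S)=\sum_iZ_i$ with $Z_i=\eps\one[x_i\in S\cap E]/(p(x_i)+\eps)\in[0,1)$. From $e^z\le1/(1-z)$ we get $\EE e^{Z_i}\le1+\eps G(S)/P$. From $e^{-z}\le1/(1+z)$ we get
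\[
\EE e^{-Z_i}\le1-\frac\eps P\sum_{x\in S\cap E}\frac{p(x)}{p(x)+2\eps}\le1-\frac\eps P\big(G(S)-2\eps\Lambda_p(S)\big).
\]
Markov's inequality for $e^{\pm\lambda\hat G(S)}$ proves the claim.

Apply (\ref{eq:up}) to every $\Delta(h)$ and (\ref{eq:low}) to $\Delta(g)$. By (\ref{eq:cost}),
\begin{equation}\label{eq:chain}
\cost(\hat h)\le K+f(\hat h)+2\eps P\le K+f(g)+2\eps P\le\cost(g)+4\eps\Lambda_p(\Delta(g))+4\eps P .
\end{equation}
\end{proof}

Our algorithms have three steps.
\begin{enumerate}
\item Find a pivot with $K=O(\OPT)$.
\item Find an $O(\OPT)$-envelope of a nearly optimal hypothesis.
\item Sample from the envelope and minimize the estimated cost.
\end{enumerate}
In the first two steps a constant success probability is enough, by the next lemma. Part (a) is the median trick of \citet{NY}.

\begin{lemma}\label{lem:amp}
In each case below, $O(\log(1/\delta))$ independent runs of the given procedure yield the stated object with probability at least $1-\delta$, without further queries or knowledge of $B$.

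(a) A procedure whose output costs at most $B$ with probability at least $2/3$ yields an output of cost at most $3B$.

(b) A procedure returning $p$ with $\EE\|p\|\le B$ and $\EE\Lambda_p(\Delta(g))\le B$, for a fixed $g$, yields a $40B$-envelope of $g$.
\end{lemma}

\begin{proof}
(a) With probability at least $1-\delta$, more than half of the outputs cost at most $B$. Take the output that is the center of the smallest ball containing more than half of the outputs. This ball has radius at most $2B$ and contains an output of cost at most $B$.

(b) Each run gives a $20B$-envelope with probability at least $0.9$, so with probability at least $1-\delta$ three quarters of the runs do. Let $\bar p$ be the average of the half of the outputs with smallest mass. Then $\|\bar p\|\le20B$. At least half of the averaged functions are $20B$-envelopes, and $\bar p$ is at least half of their mean. By convexity, $\Lambda_{\bar p}(\Delta(g))\le40B$.
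\end{proof}

\subsection{Two Ways to Learn an Envelope}

To bound $\Lambda_p(\Delta(h^*))$, we cover $\Delta(h^*)$ by sets from a known family. If the sets of the family hardly overlap, empirical densities suffice.

\begin{lemma}\label{lem:blocks}
Suppose every point lies in at most two of the sets $S_1,\dots,S_b$. With $b\lceil1/\eps\rceil$ queries one can find $p$ such that $\EE\|p\|\le2K$ and $\EE\Lambda_p(S_i)\le|S_i|$ for all $i$.
\end{lemma}

\begin{proof}
Discard empty sets and put $a_i=G(S_i)/|S_i|$. Draw $m=\lceil1/\eps\rceil$ independent uniform points from $S_i$, and let $Z_i$ of them lie in $E$. Take $p=\sum_i(Z_i/m)\one_{S_i}$. Then $\EE\|p\|=\sum_iG(S_i)\le2K$. For $a_i>0$ the binomial variable $Z_i$ satisfies $\EE(1+Z_i)^{-1}\le1/((m+1)a_i)$. Hence $\EE\Lambda_p(S_i)\le a_i|S_i|m\,\EE(1+Z_i)^{-1}\le|S_i|$.
\end{proof}

For large overlapping families we fit $p$ to $E$ by multiplicative updates, of the kind used for mixture estimation by \citet{HSSW}.

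\begin{theorem}\label{thm:learn}
Let $\mathcal F$ be a finite indexed family of subsets of $\X$, with numbers $\ell_F\ge1$ and $\eta_F>0$ for $F\in\mathcal F$. Let $w:\X\to[0,\infty)$ be nonzero, with $w(x)\ge\eta_F$ whenever $x\in F$. With $T=\lceil\|w\|/\eps\rceil$ queries one can find $p$ such that
\[
\EE\|p\|\le K+\sum_F\frac{e^{-\ell_F}}{\eta_F},\qquad
\EE\Lambda_p(F)\le5|F|+\frac{4\ell_F}{\eta_F}\quad\text{for every }F\in\mathcal F .
\]
\end{theorem}

\begin{proof}
Start with weights $W_F=e^{-\ell_F}$. In round $t=1,\dots,T$, let $p_t=\sum_FW_F\one_F$. Query a point $x_t$, equal to $x$ with probability $w(x)/(\eps T)$; with the remaining probability query nothing. Put
\[
g_t=\frac{\eps}{w(x_t)(p_t(x_t)+\eps)}\quad\text{if $x_t\in E$ and $p_t(x_t)\le1$,}
\]
and $g_t=0$ otherwise. Then multiply each $W_F$ by
\[
\big(1+\eta_Fg_t\one[x_t\in F]\big)\big(1-\eta_F|F|/T\big).
\]
The first factor lies in $[1,2]$. The second lies in $[1/2,1]$, because $\eta_F|F|\le\|w\|\le T/2$. The output is $p=T^{-1}\sum_tp_t$.

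In round $t$ the nonnegative potential $\sum_FW_F/\eta_F$ grows by at most $g_tp_t(x_t)-\|p_t\|/T$. Given the past, $g_tp_t(x_t)$ has mean at most $K/T$. Summing over $t$ gives the bound on $\EE\|p\|$.

A weight can grow only when $W_F\le p_t(x_t)\le1$, so it never exceeds $2$. Take logarithms, and use $\ln(1+z)\ge z/2$ on $[0,1]$ and $\ln(1-z)\ge-2z$ on $[0,1/2]$. This gives
\[
\sum_tg_t\one[x_t\in F]\le4|F|+4\ell_F/\eta_F .
\]
Given the past, the $t$-th summand has mean at least $(\Lambda_{p_t}(F)-|F|)/T$, since the points with $p_t(x)>1$ contribute at most $|F|$ to $\Lambda_{p_t}(F)$. Taking expectations and using convexity completes the proof.
\end{proof}

\section{Bounded Disagreement Coefficient Implies Efficient Envelopes}\label{sec:dis}

The general construction of \citet{ABE} uses $O(\eps^{-2}\theta d\log\theta\log^2(1/\nu))$ queries. We reduce the coefficient of $\eps^{-2}$ to $d\log\theta$, and show that it can be reduced no further.

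\subsection{The Construction}

\begin{theorem}\label{thm:dis}
Let $\C$ have VC dimension at most $d$ and uniform disagreement coefficient at most $\theta$, where $d\ge1$, $\theta\ge2$ and $N\ge3$. Then
\[
Q_\C(\eps,\delta)=O\Big(\frac{d\log\theta+\log(1/\delta)}{\eps^2}+\frac{\theta d\log\theta\,\log(1/\delta)}\eps+\theta\log N\Big(d\log\theta+\log\frac{\log N}\delta\Big)\Big).
\]
\end{theorem}

\begin{proof}
\emph{The pivot.} We use the usual disagreement based halving. Maintain $h_0\in\C$ and $\kappa$ with $h^*\in\mathcal B=\mathcal B(h_0,\kappa)$, starting from $\kappa=N$. Let $U=\dis(\mathcal B)$, so $|U|\le\theta\kappa$. If $U$ is empty, as it is once $\kappa<1$, return $h_0=h^*$.

Otherwise let $a(h)$ count the errors of $h$ in $U$. Apply (F1) to a uniform sample from $U$, with $\alpha=1/3$, $\rho=1/(20\theta)$ and failure probability $\delta/\log N$. This gives estimates with $a\le2\hat a+\kappa/40$ and $\hat a\le2a+\kappa/40$. If some $h\in\mathcal B$ has $\hat a(h)\le\kappa/10$, then $a(h^*)\le a(h)\le\kappa/4$. In that case $\dist(h,h^*)\le\kappa/2$, and we repeat with $h$ and $\kappa/2$. If there is no such $h$, then $\OPT\ge a(h^*)\ge3\kappa/80$, and we move on with $\kappa,K=O(\OPT)$. This step accounts for the third term.

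\emph{The envelope.} Let $\tau=\max\{\eps,1/\theta\}$, and let $\mathcal N$ be a maximal subset of $\mathcal B$ with pairwise distances above $\tau\kappa$. By (F2), $\ell=1+\ln|\mathcal N|$ is $O(d\log\theta)$. Apply Theorem~\ref{thm:learn} at precision $\tau$ to the sets $\Delta(h)$, $h\in\mathcal N$, with $\ell_F=\ell$, $\eta_F=\ell/\kappa$ and $w=(\ell/\kappa)\one_U$. A run makes $O(\theta\ell/\eps)$ queries.

One of these sets contains all but $\tau\kappa$ points of $\Delta(h^*)$, and each missing point contributes at most $1/\tau$. So Lemma~\ref{lem:amp}(b) gives an $O(\OPT)$-envelope $p_0$ of $h^*$ at precision $\tau$. Put $p=p_0+\theta^{-1}\one_U$. On $U$ we have $p+\eps\ge p_0+\tau$, so $p$ is an $O(\OPT)$-envelope of $h^*$ at precision $\eps$.

\emph{The estimate.} Use (\ref{eq:est}) with $m$ a large multiple of $\eps^{-2}(d\log\theta+\log(1/\delta))$, and minimize $f$ over $\mathcal B$. With probability at least $1-\delta$, (\ref{eq:low}) holds for $\Delta(h^*)$, and (\ref{eq:up}) holds for all $\Delta(h)$ with $h\in\mathcal N$.

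To pass from $\mathcal N$ to $\mathcal B$, consider the sets $S=\Delta(h)\setminus\Delta(h')$ with $h,h'\in\mathcal B$ and $|S|\le\tau\kappa$. They have VC dimension $O(d)$, so the $[0,1]$-valued functions $\tau\one_{S\cap E}/(p+\eps)$ have pseudo-dimension $O(d)$. Apply (F1) with $\alpha=\eps/(2\tau)$ and $\rho=\tau^2$. It gives $|\mu-\hat\mu|\le2\alpha(2\mu+\rho)$, and multiplying by $P/\tau$,
\[
|\hat G(S)-\EE\hat G(S)|\le(\eps/\tau)(2|S|+\tau P)\le\eps(2\kappa+P).
\]
Also $0\le G(S)-\EE\hat G(S)\le\eps|S|/\tau\le\eps\kappa$. Every $\Delta(h)$ with $h\in\mathcal B$ arises from some $\Delta(h')$ with $h'\in\mathcal N$ by adding one such set and removing another. So (\ref{eq:up}) holds throughout $\mathcal B$ up to an extra $O(\eps\OPT)$, and we conclude as in (\ref{eq:chain}).
\end{proof}

If $\nu$ is known, the halving may stop once $\kappa\le\OPT$, and $\log N$ becomes $\log(3/\nu)$.

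\subsection{The Logarithm Is Necessary}

\begin{theorem}\label{thm:proper}
Let $d\ge16$, let $\theta$ be a sufficiently large integer, and let $\theta^{-3}\le\eps\le1/(10\theta)$. Some class of VC dimension at most $d$ and uniform disagreement coefficient at most $\theta$ has $Q_\C(\eps,1/3)=\Omega(\eps^{-2}d\log\theta)$.
\end{theorem}

\begin{proof}
Put $b=\lfloor d/4\rfloor$, $M=\theta^b$, $N=b\theta^8$ and $Q=\lceil10^{-4}\eps^{-2}\ln M\rceil$. Let $\C$ consist of $M$ random sets, each containing each point independently with probability $1/\theta$. The following hold with probability close to $1$.

(i) All sets have size $(1\pm\eps)N/\theta$, and all pairwise intersections have size at most $N/(4\theta)$, by Chernoff bounds. Distances are then at least $N/\theta$, so the disagreement coefficient is at most $\theta$.

(ii) No $d$ points are shattered. Indeed, this fails with probability at most $N^dM^{2^d}\theta^{-d2^{d-1}}\le(N\theta^{-2^{d-2}})^d$.

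(iii) For every set of $Q$ points, at most $\sqrt M$ hypotheses contain more than $2Q/\theta$ of them. Indeed, take $t=\lceil12\theta\ln N\rceil\le\sqrt M$. Since $Q\ge6\theta\ln M$, the failure probability is at most $N^Q(Me^{-Q/(3\theta)})^t\le N^{-Q}$.

Fix such a class. Choose $g\in\C$ uniformly, let $\gamma=10\eps$, and set $Y(x)=1$ independently with probability $1/\theta+\gamma g(x)$. With probability close to $1$, every $|h\cap Y|$ is within $\eps N/\theta$ of its mean given $g$, and $\cost(g)\le3N/\theta$. Since $\cost(h)=|Y|+|h|-2|h\cap Y|$, (i) then gives $\cost(h)-\cost(g)\ge(\gamma-6\eps)N/\theta$ for $h\ne g$. So only $g$ is admissible.

Suppose an algorithm making $Q$ distinct queries returns $g$ with probability at least $1/2$. Abort it just before its number of queries in $g$ would exceed $2Q/\theta$. Compare this experiment with the one in which $\gamma=0$. The relative entropy between the two laws of $g$ and the transcript is at most $(2Q/\theta)\cdot2\theta\gamma^2$. The event that the run is aborted or returns $g$ has probability at least $1/2$ in the first experiment, and by (iii) at most $2/\sqrt M$ in the second. Hence $4Q\gamma^2\ge\frac12\ln(\sqrt M/2)-\ln2$, contrary to the choice of $Q$.
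\end{proof}

These instances have $\nu=\Theta(1/\theta)$. For fixed $d$ and $\eps=\theta^{-2}$, the bound of \citet{H25} is $O(\eps^{-2})$ on them. It therefore cannot be attained in general by a proper learner.

\section{Application \#1: Ranking from Pairwise Preferences}\label{sec:rank}

When all preferences are free, this is the minimum feedback arc set problem in tournaments, for which \citet{KS07} gave an approximation scheme. The first $(1+\eps)$-approximation with $n\,\mathrm{poly}(\log n,1/\eps)$ queries is due to \citet{A12}. Sampling from dyadic rings around each element of a pivot, which we also use, is taken from \citet{ABE}.

\subsection{Problem Definition}

The pool consists of the $\binom n2$ pairs from a set $V$ of $n$ elements. A label says which element of the pair beats the other, and $\C$ is the set of linear orders of $V$. We write $\sigma(u)\in[n]$ for the position of $u$ in $\sigma$. A shattered set of pairs contains no cycle, so the VC dimension is at most $n-1$.

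\begin{theorem}\label{thm:rank}
For $0<\eps\le1/2$ and $2^{-\sqrt n}\le\delta\le1/3$, the query complexity of ranking is
\[
Q_\C(\eps,\delta)=\Theta\Big(\min\Big\{n^2,\ \frac n{\eps^2}+n\log n\,\log\frac1{\eps\delta}\Big\}\Big).
\]
\end{theorem}

At the failure probability $n^{-2}$ used by \citet{ABE}, this is $O(n\eps^{-2}+n\log^2n)$.

\subsection{Where an Optimal Order Can Move}

The disagreement coefficient here is $\Omega(n)$, so Theorem~\ref{thm:dis} gives nothing. We use instead a structural property of optimal orders. Identify $V$ with $[n]$ so that the pivot is the identity. Then $\Delta(\sigma)$ is the set of inversions of $\sigma$.

An element with few errors nearby may still have to move far, because other elements move past it. The next lemma controls this effect. The last step of its proof is a local form of the displacement bounds of \citet{KS07} and \citet{KS10}.

\begin{lemma}\label{lem:struct}
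Let $A=256$. Suppose integers $r_v\ge0$ satisfy
\begin{equation}\label{eq:sparse}
|\{z:\{v,z\}\in E,\ |z-v|\le t\}|\le2r_v+t/A\qquad\text{for all }v\in[n],\ t>0 .
\end{equation}
Let $\phi(u)$ be the number of $v$ with $r_v>0$ and $|v-u|\le4Ar_v$. Then every optimal order $\sigma$ satisfies $|\sigma(u)-u|\le A\max\{r_u,\phi(u)\}$ for all $u$.
\end{lemma}

\begin{proof}
Write $D_v=|\sigma(v)-v|$, and call $v$ \emph{stray} if $D_v>Ar_v$. Suppose $u_0$ violates the conclusion. Among the stray $v$ with $|v-u_0|\le4D_v$, which include $u_0$, choose $u$ with the largest displacement $D=D_u$. Then $D>A\phi(u_0)$. By reversing all orders and preferences if necessary, assume $\sigma(u)=u+D$.

Let $T$ be the set of $v$ for which the interval with endpoints $v$ and $\sigma(v)$ meets $[u-2D,u+D]$. Every $v\in T$ has $|v-u_0|\le D_v+6D$. If $D_v\ge2D$, this is at most $4D_v$. By the choice of $u$, every stray $v\in T$ therefore has $D_v<2D$.

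Call $v\in T$ \emph{wide} if $Ar_v\ge2D$, and \emph{narrow} otherwise. A wide $v$ is not stray, so $|v-u_0|\le Ar_v+6D\le4Ar_v$. Hence there are at most $\phi(u_0)<D/A$ wide elements. A narrow $v$, stray or not, has $D_v<2D$. The element $u$ is narrow.

Let $W=\{v:u-2D<\sigma(v)\le u+D\}$. Then $W\subseteq T$ and $|W|\le3D$. The narrow elements of $W$ lie in $(u-4D,u+3D)$. By (\ref{eq:sparse}) with $t=7D$, each of them forms a pair of $E$ with at most $11D/A$ of the others. So the number of pairs of $E$ inside $W$ is at most
\[
\tfrac12\cdot3D\cdot11D/A+3D\cdot D/A\le20D^2/A,
\]
and at most $12D/A$ of them contain $u$. Since $W$ occupies consecutive positions, $\sigma$ orders $W$ optimally. By the triangle inequality, $\sigma$ has at most $40D^2/A$ inversions inside $W$.

At least $D$ elements $v>u$ precede $u$ in $\sigma$. All of them lie in $T$. The narrow ones have $\sigma(v)>v-2D$ and so lie in $W$. Thus $m=|\{v\in W:v>u\}|\ge D-D/A$.

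As $u$ is last in $W$, the set $Z$ of the $m$ elements immediately preceding $u$ in $\sigma$ lies in $W$. Suppose $a$ elements of $Z$ are smaller than $u$. Then $a$ elements of $W$ that are larger than $u$ precede all of $Z$. This gives $a^2$ inversions, so $a\le D\sqrt{40/A}$.

Moving $u$ in front of $Z$ cannot lower the cost, so at least $m/2$ elements of $Z$ beat $u$. Each of them is smaller than $u$ or forms a pair of $E$ with $u$. Dividing by $D$,
\[
\tfrac12(1-1/A)\le\sqrt{40/A}+12/A .
\]
The left side exceeds $0.49$ and the right side is below $0.45$, a contradiction.
\end{proof}

\subsection{An Optimal Algorithm for Ranking}\label{sec:rankalg}

The envelope will be the indicator of a set $R$ of $O(\OPT)$ pairs. Plain uniform sampling then suffices in the last step.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rank}]
\emph{The pivot.} On any tournament, randomized QuickSort has expected cost at most $3\,\OPT$ \citep{ACN} and makes $O(n\log n)$ comparisons in expectation \citep{AM08}. Stopped at ten times that bound, it returns an order of cost at most $30\,\OPT$ with probability at least $0.8$. Lemma~\ref{lem:amp}(a) gives a pivot with $K\le90\,\OPT$ from $O(n\log n\log(1/\delta))$ queries.

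\emph{The envelope.} For $u\in[n]$ and $1\le2^j<n$, the \emph{ring} $I_{u,j}$ consists of the $2^{j+1}$ integers $v$ with $2^j\le|v-u|<2^{j+1}$. Its density $a_{u,j}$ is the fraction of them with $\{u,v\}\in E$; integers outside $[n]$ count as non-errors. Note that $\sum a_{u,j}|I_{u,j}|=2K$.

Let $c=1/(4A)$, let $b=\lceil C\log(1/(\eps\delta))\rceil$ for a large constant $C$, and let $m=2b/c$. Draw $m$ independent uniform elements from each ring, and \emph{flag} the ring if at least $b$ draws are errors. This takes $O(n\log n\log(1/(\eps\delta)))$ queries.

A ring of density above $c$ stays unflagged with probability at most $e^{-b/4}\le\eps\delta$. A ring of density $a\le c/(4e)$ is flagged with probability at most
\[
\binom mba^b\le(2ea/c)^b\le(2ea/c)2^{1-b}\le\delta a .
\]
The rings of density above $c/(4e)$ have total size at most $8eK/c$. By Markov's inequality, both of the following hold with probability at least $1-2\delta$:
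\begin{itemize}
\item the unflagged rings of density above $c$ contain at most $2\eps K$ errors;
\item the flagged rings have total size $O(K)$.
\end{itemize}

Let $r_u$ be the size of the largest flagged ring of $u$, or $0$ if there is none. Put $s_u=A\max\{r_u,\phi(u)\}$ and
\[
R=\big\{\{u,v\}:|u-v|\le2\max\{s_u,s_v\}\big\}.
\]
We have $\sum_ur_u=O(K)$ and $\sum_u\phi(u)\le9A\sum_ur_u$. Therefore $|R|\le4\sum_us_u=O(K)$.

For the analysis only, let $Y'$ be obtained from $Y$ by reversing the errors in the unflagged rings of density above $c$. The rings of $v$ that contain an integer within distance $t$ of $v$ have total size at most $4t$. So $Y'$ satisfies (\ref{eq:sparse}). Let $\sigma'$ be optimal for $Y'$. Since $\dist(Y,Y')\le2\eps K$, we have $\cost(\sigma')\le\OPT+4\eps K$. An inversion $\{u,v\}$ of $\sigma'$ has $|u-v|<|\sigma'(u)-u|+|\sigma'(v)-v|$, so Lemma~\ref{lem:struct} gives $\Delta(\sigma')\subseteq R$.

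\emph{The estimate.} Query $O(\eps^{-2}(n+\log(1/\delta)))=O(n/\eps^2)$ uniform pairs from $R$. By (F1) with $\rho=1/2$, this estimates the number of errors in $R$ of every order to within $\eps|R|$. Return the order with the least estimate among those with $\Delta(\sigma)\subseteq R$. All such orders agree outside $R$, so the output costs at most $\cost(\sigma')+2\eps|R|=(1+O(\eps))\OPT$.

The alternative bound $n^2$ comes from querying every pair.
\end{proof}

\subsection{A Matching Lower Bound}

The term $n/\eps^2$ follows from a standard use of Fano's inequality. \citet{GHP} argue similarly for correlation clustering with additive error.

\begin{lemma}\label{lem:fano}
Let $\C$ be a class on $N=\binom n2$ points with VC dimension at most $n$. Suppose it has at least $2^{cn}$ members at pairwise distances at least $cN$, for a constant $c>0$. For large $n$ and small $\eps$, $Q_\C(\eps,1/3)=\Omega(\min\{n^2,n/\eps^2\})$.
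\end{lemma}

\begin{proof}
By monotonicity we may assume $\eps\ge n^{-1/2}$. Choose $g$ uniformly among the given members. Obtain $Y$ by flipping each value of $g$ independently with probability $1/2-\gamma$, where $\gamma=C'\eps$. Given $g$, the mean of $\cost(h)-\cost(g)$ is $2\gamma\dist(h,g)$. By (F3), with probability at least $0.9$ all these differences are within $O(\sqrt{nN})=O(\eps N)$ of their means. For a large constant $C'$, any admissible $h$ then has $\dist(h,g)<cN/2$, and so determines $g$. Each query gives $O(\gamma^2)$ bits of information about $g$, while Fano's inequality requires $\Omega(n)$ bits.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rank}]
We may assume that $n$ is large. A transitive input has to be sorted exactly, which takes $\Omega(n\log n)$ queries. Next, fix the order of half of the elements, and place each other element before or after all of them according to a binary word. A code with $2^{\Omega(n)}$ words at distances $\Omega(n)$ shows that Lemma~\ref{lem:fano} applies. Together these give $\Omega(\min\{n^2,n/\eps^2+n\log n\})$.

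If $\eps<1/\log n$, then $\eps^{-2}\ge\log n\log(1/\eps)$. So it remains to prove that an algorithm needs
\begin{equation}\label{eq:two}
Q=\Omega\Big(n\log n\log\frac1{6\delta}\Big),\qquad\text{and}\qquad Q=\Omega\Big(n\log n\log\frac1{200\eps}\Big)\ \text{ if }\eps\ge\frac1{\log n},
\end{equation}
whenever these logarithms are positive.

Start from the transitive tournament on $[n]$. For $u\le n/2$ and $8\le8^j\le n/2$, define the \emph{block} $\{\{u,v\}:8^{j-1}<v-u\le8^j\}$. Its \emph{weight} is $8^j$ and its \emph{span} is $[u,u+8^j]$. Distinct blocks are disjoint. To \emph{plant} a block, reverse each of its pairs independently with probability $3/4$. Call it \emph{rich} if at least $\frac588^j$ pairs are reversed. We need two observations.

(A) Fix at most $q\le8^j/100$ pairs of a block of large weight. After planting, with probability at least $4^{-q}/2$, none of them is reversed and the block is rich. This follows from Chebyshev's inequality, since the other pairs have at least $(\frac{21}{32}-\frac1{100})8^j>0.64\cdot8^j$ reversals in expectation.

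(B) If $\sigma$ fixes every point of the span of a rich block, then moving $u$ to the end of the span lowers the cost of $\sigma$ by at least $8^j/4$.

\emph{Dependence on $\delta$.} Use the $M=\Theta(n\log n)$ blocks of weight at least $n^{2/3}$, and let $q=2Q/M$. If $q>\sqrt n$ we are done, as $\delta\ge2^{-\sqrt n}$. Otherwise plant one block, chosen uniformly. If it is rich, the identity costs at least $\frac588^j$ while $\OPT\le\frac388^j$, so the identity is not admissible.

On the transitive input the algorithm returns the identity with probability at least $2/3$. In every such run, at least half of the blocks receive at most $q$ queries. By (A), the algorithm fails on the planted input with probability at least $\frac23\cdot\frac12\cdot4^{-q}/2$. Thus $4^{-q}\le6\delta$, which is the first bound in (\ref{eq:two}).

\emph{Dependence on $\eps$.} Now use the weights in $[n^{1/10},n^{1/5}]$. There are $J=\Theta(\log n)$ such weights and $M=J\lfloor n/2\rfloor$ blocks. Let $q=2Q/M$, and suppose that $4^{-q}\ge200\eps$. Then $q=O(\log\log n)$, so (A) applies. Plant each block independently, with probability $n^{-3/4}$ divided by its weight. We show that every deterministic algorithm succeeds with probability $o(1)$.

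Put $S=Jn^{1/4}$. Call the input \emph{regular} if the planted blocks have total weight at most $S$ and have disjoint spans. The total weight has mean at most $S/2$ and variance at most $n^{1/5}S$. The expected number of pairs of planted blocks with intersecting spans is $O(n^{6/5}(n^{-3/4}n^{-1/10})^2)=o(1)$. So the input is regular with probability $1-o(1)$.

Call a transcript \emph{tame} if it shows at most $S$ reversed pairs and its output $\sigma$ has at most $6S$ non-fixed points. On a regular input the identity costs at most $S$, so an admissible order has at most $3S$ inversions. Hence a successful run on a regular input is tame.

Condition on a tame transcript. Call a block \emph{open} if it received at most $q$ queries, none of them showed a reversal, and $\sigma$ fixes every point of its span. The first condition excludes at most $M/2$ blocks. The other two exclude at most $S+6SJ(n^{1/5}+1)=o(M)$. So at least $M/3$ blocks are open.

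The transcript prescribes the values of certain pairs and nothing else, so the blocks remain independent. By (A) and Bayes' rule, an open block of weight $8^j$ is planted and rich with conditional probability at least $n^{-3/4}8^{-j}4^{-q}/2$. The total weight $Z$ of such blocks thus satisfies
\[
\EE Z\ge S4^{-q}/13\ge15\eps S,\qquad \mathrm{Var}\,Z\le n^{1/5}\EE Z .
\]
Since $\eps S=\Omega(n^{1/4})$, we have $Z>4\eps S$ with conditional probability $1-o(1)$, uniformly over tame transcripts.

On a regular input the moves in (B) can be made simultaneously. They lower the cost of $\sigma$ by at least $Z/4>\eps S\ge\eps\OPT$, so $\sigma$ is not admissible. The success probability is therefore $o(1)$. Hence $4^{-q}<200\eps$, which is the second bound in (\ref{eq:two}).
\end{proof}

\section{Application \#2: Clustering from Pairwise Constraints}\label{sec:clust}

With free labels this is correlation clustering with at most $k$ clusters, for which \citet{GG} gave an approximation scheme. Without a bound on the number of clusters, \citet{BGK} and \citet{BCPV} study query efficient algorithms whose guarantees include an additive error.

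\subsection{Problem Definition}

The pool is again the set of pairs from $V$, where $|V|=n$. A positive label says that the two elements belong together. The class $\C$ consists of the partitions of $V$ into at most $k\ge2$ clusters, each viewed as the set of pairs that it joins. Thus $\ln|\C|\le n\ln k$.

\subsection{Envelopes for $k$-Clustering}

\begin{theorem}\label{thm:clust}
For $k$-clustering,
\[
Q_\C(\eps,\delta)=O\Big(\frac{n\log k+\log(1/\delta)}{\eps^2}+\frac{nk}\eps\log\frac k\eps\,\log\frac1\delta\Big).
\]
In particular, $Q_\C(\eps,1/3)=O(n(\eps^{-2}+k\eps^{-1})\log k)$.
\end{theorem}

We begin with the pivot. We stop the algorithm of \citet{ACN} early, as \citet{BGK} do, and use the bound on the number of clusters to avoid an additive error.

\begin{lemma}\label{lem:pivot}
With $O(nk)$ queries one can find a $k$-clustering that has cost $O(\OPT)$ with probability at least $2/3$.
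\end{lemma}

\begin{proof}
In each round, choose a uniform element of the set $R$ of remaining elements. Remove it, together with its positive neighbors in $R$, as a cluster. Run to the end, this process has expected cost at most $3\,\OPT$ \citep{ACN}. We stop after $21k$ rounds and make the remaining elements singletons. The extra cost is at most the number of positive pairs left in $R$.

Let $b=\sqrt{\OPT/k}$. At most $2kb$ elements lie in more than $b$ errors of $h^*$. At most $kb$ elements of $R$ belong to clusters of $h^*$ with at most $b$ elements in $R$. While $|R|>6kb$, the chosen element is of neither kind with probability at least $1/2$. In that case the number of remaining elements in its cluster of $h^*$ falls from above $b$ to at most $b$, which can happen only $k$ times. So the expected number of rounds with $|R|>6kb$ is at most $2k$. With probability at least $0.9$, we have $|R|\le6kb$ after $20k$ rounds.

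Condition on this. If $R$ contains $m$ positive pairs, a round removes at least $2m/|R|$ elements in expectation. Since $m$ never increases, its expectation after $k$ more rounds is at most $(6kb)^2/(2k)=18\,\OPT$. By Markov's inequality, the partition costs at most $210\,\OPT$ with overall probability at least $0.7$. Return the nearest $k$-clustering. It then costs at most $421\,\OPT$, by the triangle inequality.
\end{proof}

Let the pivot have clusters $V_i$, and let $h^*$ have clusters $V'_j$. Write $n(u)$ and $n'(u)$ for the sizes of the two clusters that contain $u$. The next lemma handles all subsets of $V$ with one function, and with no factor of $\log n$.

\begin{lemma}\label{lem:cliques}
With $O(nk\eps^{-1}\log(k/\eps))$ queries one can find $p$ such that $\EE\|p\|\le K+1$ and, for every $M\subseteq V$,
\[
\EE\Lambda_p\Big(\binom M2\Big)=O\Big(|M|^2+\sum_{u\in M}n(u)\Big).
\]
\end{lemma}

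\begin{proof}
Let $L=3\ln(ek/\eps)$. For $a\in[n]$ let $U_a=\{u:n(u)\le a/\eps\}$, so that $|U_a|\le ka/\eps$. Consider triples $(a,s,Z)$, where $1\le s\le a/\eps$ is a power of two, $Z\subseteq U_a$ and $|Z|\le a$. With each triple associate
\[
F=\big\{\{u,v\}\subseteq Z:\ s\le\min\{n(u),n(v)\}<2s\big\},\qquad\ell_F=aL,\qquad\eta_F=L/(2s).
\]
Apply Theorem~\ref{thm:learn} with $w(\{u,v\})=L/\min\{n(u),n(v)\}$. Since $\sum_u1/n(u)\le k$, we have $\|w\|\le Lnk$, which gives the number of queries. For each $a$ there are at most $(ek/\eps)^a$ choices of $Z$. Hence
\[
\sum_F\frac{e^{-\ell_F}}{\eta_F}\le\sum_{a\ge1}\frac{4a}\eps\Big(\frac\eps{ek}\Big)^{2a}\le1 .
\]

Fix $M$. For each power of two $s$, let $M_s=\{u\in M:n(u)\ge s\}$, $a_s=|M_s|$ and $Z_s=M_s\cap U_{a_s}$. If $Z_s$ is nonempty, then $(a_s,s,Z_s)$ is one of our triples; call its set $F_s$. The sets $F_s$ are disjoint subsets of $\binom M2$, so
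\[
\sum_s\EE\Lambda_p(F_s)\le5|M|^2+8\sum_ssa_s\le5|M|^2+16\sum_{u\in M}n(u).
\]

Suppose $\{u,v\}\subseteq M$ lies in no $F_s$, with $n(u)\le n(v)$. Choose $s$ with $s\le n(u)<2s$. Both elements lie in $M_s$, so $v\notin U_{a_s}$, that is, $|M_s|<\eps n(v)$. The sets $M_s$ are nested, so each $v$ has fewer than $\eps n(v)$ such partners $u$. Each pair contributes at most $1/\eps$ to $\Lambda_p$. The uncovered pairs therefore add at most $\sum_{v\in M}n(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clust}]
Lemmas~\ref{lem:pivot} and~\ref{lem:amp}(a) give a pivot in $\C$ with $K=O(\OPT)$. If $\OPT=0$, then $E$ is empty and the minimizer of $f$ is the pivot, whatever $p$ is. So assume $\OPT\ge1$.

A \emph{star} is the set of pairs joining an element $u$ to a cluster $V_i$. There are at most $nk$ stars, and each pair lies in two of them. Let $p$ be the sum of the function from Lemma~\ref{lem:blocks}, applied to the stars, and the function from Lemma~\ref{lem:cliques}. Then $\EE\|p\|\le3K+1=O(\OPT)$.

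Say that $u\in V_i\cap V'_j$ \emph{stays} if $|V_i\cap V'_j|>\frac12\max\{|V_i|,|V'_j|\}$, and that it \emph{moves} otherwise. A moving $u$ lies in $|V_i\triangle V'_j|\ge(n(u)+n'(u))/4$ pairs of $\Delta(h^*)$. Therefore
\begin{equation}\label{eq:movers}
\sum_{u\text{ moves}}\big(n(u)+n'(u)\big)\le8|\Delta(h^*)|=O(\OPT).
\end{equation}
Two staying elements are joined by the pivot exactly when they are joined by $h^*$. So each pair of $\Delta(h^*)$ has the form $\{u,v\}$ with $u$ moving, and is of one of three types.
\begin{enumerate}
\item The pivot joins $u$ and $v$. For each $u$, these pairs lie in one star, of size at most $n(u)$.
\item The clustering $h^*$ joins them, and $v$ stays. The staying elements of a cluster $V'_j$ lie in a single $V_i$, with $|V_i|<2|V'_j|$. For each $u$, these pairs lie in one star, of size at most $2n'(u)$.
\item Both elements lie in the set $M^j$ of moving elements of some $V'_j$. Here $|M^j|^2\le\sum_{u\in M^j}n'(u)$.
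\end{enumerate}
Use Lemma~\ref{lem:blocks} for the first two types and Lemma~\ref{lem:cliques} for the third. With (\ref{eq:movers}) this gives $\EE\Lambda_p(\Delta(h^*))=O(\OPT)$. Lemma~\ref{lem:amp}(b) and Theorem~\ref{thm:env} now give the first bound. The second follows from $k\ln(k/\eps)\le2k\ln k+1/\eps$.
\end{proof}

\subsection{A Nearly Matching Lower Bound}

\begin{theorem}\label{thm:clustlb}
There is $c_0>0$ such that for $2\le k\le c_0n$ and $\eps\le c_0$,
\[
Q_\C(\eps,1/3)=\Omega\big(\min\{n^2,\ n(\eps^{-2}+k\eps^{-1})\}\big).
\]
\end{theorem}

\begin{proof}
Put half of the elements in one cluster, and let a codeword decide which of the others join it and which form a second cluster. Lemma~\ref{lem:fano} then gives $\Omega(\min\{n^2,n/\eps^2\})$. It remains to prove $\Omega(nk/\eps)$ for $k\ge10^4$. By monotonicity we may assume $Ck/n\le\eps\le1/5$ for a large constant $C$.

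Let $g$ assign the elements to $k$ clusters independently and uniformly. Let $Y$ contain each pair of $g$ independently with probability $\gamma=5\eps$, and no other pair. Put $H=n^2/(2k)$. Every $h\in\C$ has $|h|\ge H-n/2\ge(1-\eps)H$. Both $|g|$ and $|Y|$ are sums of pairwise independent indicators. By Chebyshev's inequality, with probability at least $0.9$ we have $|g|\le(1+\eps)H$ and $|Y|\ge0.9\gamma H$.

Since $\cost(h)=|h|-|Y|+2|Y\setminus h|$, an admissible $h$ then satisfies $|h|+2|Y\setminus h|\le(1+3\eps)H$, and so $|Y\setminus h|\le2\eps H$. Thus the output $h$ of a correct algorithm satisfies, on an event $\mathcal G$ of probability at least $1/2$,
\begin{equation}\label{eq:good}
|h|\le2H,\qquad\sum_u\deg_{h\cap Y}(u)\ge\gamma n^2/(2k).
\end{equation}

Let $\beta=10^{-3}$ and $q=\beta k/\gamma$, and suppose the algorithm makes at most $\beta nq$ queries. Let $Y^u$ be $Y$ with all pairs at $u$ made negative. Given $Y^u$, each pair at $u$ is positive in $Y$ with probability $\gamma/k$. The runs on $Y$ and on $Y^u$ agree until a positive pair at $u$ is queried.

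Call $u$ \emph{exceptional} if one of the following holds.
\begin{itemize}
\item More than $q$ queries involve $u$. This applies to at most $2\beta n$ elements.
\item One of the first $\lfloor q\rfloor$ queries involving $u$ is positive. By comparison with the run on $Y^u$, this has probability at most $q\gamma/k=\beta$.
\item $\deg_h(u)>n/(\beta k)$. On $\mathcal G$ this applies to at most $2\beta n$ elements.
\end{itemize}
We bound the expectation, on $\mathcal G$, of the sum in (\ref{eq:good}). Since $\EE\deg_Y(u)^2\le2(\gamma n/k)^2$, the Cauchy--Schwarz inequality shows that exceptional elements contribute at most $\sqrt{10\beta}\,\gamma n^2/k$. If $u$ is not exceptional, then $h$ is also the output on $Y^u$ and has degree at most $n/(\beta k)$ at $u$. The expected contribution of $u$ in this case is at most $(\gamma/k)\cdot n/(\beta k)$. Altogether,
\[
\frac14\le\sqrt{10\beta}+\frac1{\beta k}\le\frac15,
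\]
which is false. Hence more than $\beta^2nk/\gamma$ queries are needed.
\end{proof}

\section{Additional Results: Restricted Sets of Rankings}\label{sec:add}

Lemma~\ref{lem:struct} relies on the freedom to rearrange an order. The general method does not, and so it applies to any set of permitted orders.

\begin{corollary}
If $\C$ is any nonempty set of linear orders of $n$ elements, then
\[
Q_\C(\eps,\delta)=O\big(\eps^{-1}n\log n\log(1/\delta)+\eps^{-2}\log(|\C|/\delta)\big).
\]
\end{corollary}

\begin{proof}
Take the pivot of Section~\ref{sec:rankalg}. It has $K=O(\OPT)$, and Theorem~\ref{thm:env} does not require it to lie in $\C$. Apply Lemma~\ref{lem:blocks} to the rings, viewed as sets of pairs. Let $D_u$ be the displacement of $u$ in $h^*$, so that $\sum_uD_u\le2|\Delta(h^*)|$. An inversion $\{u,v\}$ with $D_u\ge D_v$ lies in a ring $I_{u,j}$ with $2^j<2D_u$. For each $u$, these rings have total size at most $8D_u$. Hence $\EE\Lambda_p(\Delta(h^*))\le16|\Delta(h^*)|=O(\OPT)$. Now use Lemma~\ref{lem:amp}(b) and Theorem~\ref{thm:env}.
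\end{proof}

Orders induced by linear scores on features in $\mathbb R^d$ have $\log|\C|=O(d\log n)$. For $\delta=n^{-2}$ the corollary gives $O(\eps^{-1}n\log^2n+\eps^{-2}d\log n)$ queries, where \citet{ABE} use $O(\eps^{-2}nd\log^3n)$.

\section{Conclusions and Future Work}\label{sec:future}

Locating the errors of a pivot before estimating them makes the cost of searching and the cost of accuracy add, where in the SRRA bounds they multiply. For ranking, the resulting bound is optimal in all three parameters.

Several questions remain. For clustering, a factor of $\log k$ separates our bounds, and we have not determined the dependence on $\delta$. We have not shown that the lower order terms of Theorem~\ref{thm:dis} are optimal. Finally, our algorithms minimize by exhaustive search, and our constants are large. It would be interesting to attain the bound of Theorem~\ref{thm:rank} in time polynomial in $n$.

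\end{document}
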